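\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xh}{\hat{x}}
\newcommand{\zh}{\hat{z}}
\newcommand{\norm}[1]{\| #1 \|_2}
\DeclareMathOperator{\Var}{Var}

\title{A Scalar Proof of the Finite Sample Generalization Bound for Gradient Descent in In-Context Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One step of gradient descent on a prompt is a standard model of in-context learning. For linear regression with a Gaussian design, Duraisamy (2024) bounded the generalization error of this step by computing its variance exactly, using expectations of products of up to eight Gaussian matrices. This work gives a short, self-contained proof of that bound with identical constants. Once the test input is fixed, the prediction error is the test noise minus an average of independent, centered products of two scalar Gaussians. The variance then follows from the rule for the fourth moment of an independent sum. No moments of random matrices are needed, and signal and noise are handled together. The argument also gives the exact variance for any step size.
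\end{abstract}

\section{Introduction}

A linear self-attention layer can carry out a step of gradient descent on the examples in its prompt~\cite{oswald}. For isotropic Gaussian regression tasks, the optimal such layer does exactly this~\cite{mahankali}. It is therefore useful to know the accuracy of a single step at a finite prompt length, with explicit constants.

We work in the setting of Duraisamy~\cite{duraisamy}. Fix initial weights $W_0\in\reals^{m\times n}$, task weights $W_1\in\reals^{m\times n}$ and a noise level $\sigma\ge0$. Let $x_1,\dots,x_N,\xh\in\reals^n$ and $z_1,\dots,z_N,\zh\in\reals^m$ be independent standard normal vectors. The prompt consists of the pairs $(x_i,y_i)$ with $y_i=W_1x_i+\sigma z_i$.\footnote{The theorem statements in~\cite{duraisamy} print $\sigma^2z_i$. The model and the proofs there use $\sigma z_i$, as we do.} A gradient step of size $\eta$, its prediction error at the test input $\xh$, and its generalization error are
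\[
\Delta W\triangleq\frac{\eta}{N}\sum_{i=1}^N(y_i-W_0x_i)x_i^T,\qquad
e\triangleq W_1\xh+\sigma\zh-(W_0+\Delta W)\xh,\qquad
\ell\triangleq\norm{e}^2 .
\]
Probabilities are taken over both the prompt and the test point. When $m=1$ we write $W_j=w_j^T$ and
\[
b\triangleq w_1-w_0,\qquad \beta\triangleq\norm{b}^2,\qquad s\triangleq\beta+\sigma^2 .
\]

The main result of~\cite{duraisamy}, Theorem 3.1 there, is a Chebyshev bound on $\ell$, and its difficulty lies in finding $\Var[\ell]$. The original proof, which is the only one we know of, averages over the test input first. This leaves trace polynomials of degree up to four in the Wishart matrix $\sum_i x_ix_i^T$. They are evaluated through an appendix of matrix identities, the hardest of which require sorting index patterns into eight classes. The noise terms then need a second calculation.

We average over the test input \emph{last}. For fixed $\xh$, each example affects the prediction through just two jointly Gaussian numbers, and different examples contribute independently. The tools are classical. Bodnar et al.~\cite{bodnar} condition in the same way to study a Wishart matrix times a Gaussian vector. The study of products of correlated Gaussians goes back to Craig~\cite{craig}, and the representation and cumulants used below can be found in Gaunt's review~\cite[Sections 2.5 and 2.7]{gaunt}. We rederive what we need.

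The paper is organized as follows. Section~\ref{sec:mean} reduces the problem to scalars and obtains the expected error. Section~\ref{sec:bounds} completes the proof of the main theorem. Section~\ref{sec:eta} is a supplement on other step sizes, and Section~\ref{sec:conclusions} compares the argument with earlier work. The Appendix verifies the two textbook facts that are used.

\section{Expected Generalization Error}
\label{sec:mean}

The reduction to scalars is made in the course of computing the mean.

\begin{theorem}[Expected Error]\label{thm:mean}
For all $m,n,N\ge1$ and every step size $\eta$,
\[
\E[\ell]=\|W_1-W_0\|_F^2\left((1-\eta)^2+\eta^2\frac{n+1}{N}\right)+m\sigma^2\left(1+\eta^2\frac nN\right).
\]
\end{theorem}

\begin{proof}
Both sides are sums over the $m$ output coordinates, so we may take $m=1$. Fix $\xh$ and define
\[
r_i\triangleq b^Tx_i+\sigma z_i,\qquad t_i\triangleq x_i^T\xh,\qquad c\triangleq b^T\xh,\qquad q\triangleq\sqrt{s}\,\norm{\xh}.
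\]
Since $\Delta W\xh=\frac\eta N\sum_i r_it_i$, we have
\begin{equation}\label{eq:sum}
e=(1-\eta)c+\sigma\zh-\frac\eta N\sum_{i=1}^N\xi_i,\qquad \xi_i\triangleq r_it_i-c .
\end{equation}
The pairs $(r_i,t_i)$ are i.i.d.\ centered Gaussian vectors, independent of $\zh$. The covariance of $r_i$ and $t_i$ is $c$, and the product of their standard deviations is $q$.

If $q>0$, multiply $r_i$ and divide $t_i$ by the same constant so that both have variance $q$. This does not change $r_it_i$. Now $(r_i+t_i)/2$ and $(r_i-t_i)/2$ are uncorrelated, hence independent, with variances $(q+c)/2$ and $(q-c)/2$. The difference of their squares is $r_it_i$. Thus, given $\xh$,
\begin{equation}\label{eq:chi}
\xi_i\overset{d}{=}\frac{c+q}{2}\,(g^2-1)+\frac{c-q}{2}\,(h^2-1),
\end{equation}
where $g,h$ are independent standard normals. If $q=0$, both sides vanish.

As $g^2-1$ has mean $0$ and variance $2$, each $\xi_i$ has conditional mean $0$ and conditional variance $v\triangleq c^2+q^2$. By \eqref{eq:sum},
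\begin{equation}\label{eq:second}
\E[\ell\mid\xh]=(1-\eta)^2c^2+\sigma^2+\eta^2\frac vN .
\end{equation}
Substituting $\E[c^2]=\beta$ and $\E[q^2]=n(\beta+\sigma^2)$ gives the result.
\end{proof}

For $m=1$ this is Theorem 2.1 of~\cite{duraisamy}. For $m>1$, the formula printed there omits the factor $m$ on the term $\sigma^2\eta^2n/N$. The main theorem concerns $m=1$ and is unaffected.

\section{Bounds}
\label{sec:bounds}

We now apply \eqref{eq:sum} and \eqref{eq:chi} to the fourth moment of $e$.

\begin{theorem}[Bounds on Generalization Error; {\cite[Theorem 3.1]{duraisamy}}]\label{thm:main}
Let $m=1$, $\eta=1$, $n,N\ge1$ and $0<\delta<1$. With probability at least $1-\delta$,
\[
\ell\le\mu+\sqrt{\frac V\delta},\qquad \mu\triangleq\frac{\beta(n+1)+\sigma^2(n+N)}{N},
\]
where $\beta=\norm{w_1-w_0}^2$ and
\begin{align*}
V&\triangleq\sigma^4\left(2+\frac{4n}{N}+\frac{6n+2n^2}{N^2}+\frac{12n+6n^2}{N^3}\right)\\
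&\quad+\sigma^2\beta\left(\frac{4+4n}{N}+\frac{12+16n+4n^2}{N^2}+\frac{72+60n+12n^2}{N^3}\right)\\
&\quad+\beta^2\left(\frac{20+10n+2n^2}{N^2}+\frac{90+48n+6n^2}{N^3}\right).
\end{align*}
Moreover, $\mu$ and $V$ are exactly the mean and variance of $\ell$.
\end{theorem}

\noindent\emph{Note:} The proof produces the variance in the shorter form
\begin{equation}\label{eq:V}
\Var[\ell]=2\mu^2+\frac{6\left(\beta^2+2\beta s+ns^2\right)}{N^2}
+\frac{6\left(3\beta^2+6(n+2)\beta s+n(n+2)s^2\right)}{N^3}.
\end{equation}

\begin{proof}
Theorem~\ref{thm:mean} gives $\E[\ell]=\mu$. By Chebyshev's inequality, it suffices to show that $\Var[\ell]=V$.

\medskip
\noindent\textbf{Fixed test input.}
For a centered variable $U$, let $\kappa(U)\triangleq\E[U^4]-3\E[U^2]^2$ be its fourth cumulant. It adds over independent summands, vanishes for Gaussians, and equals $48$ for $g^2-1$ (see the Appendix). By \eqref{eq:chi}, the fourth cumulant of $\xi_i$ given $\xh$ is
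\[
k\triangleq3(c+q)^4+3(c-q)^4=6\left(c^4+6c^2q^2+q^4\right).
\]
Hence, given $\xh$, the error $e=\sigma\zh-\frac1N\sum_i\xi_i$ is centered, with variance $\sigma^2+v/N$ and fourth cumulant $k/N^3$. Since $\ell^2=e^4$,
\[
\E[\ell^2\mid\xh]=3\left(\sigma^2+\frac vN\right)^2+\frac{k}{N^3}.
\]

\noindent\textbf{Average over the test input.}
The mean of $\sigma^2+v/N$ is $\mu$. Taking expectations and subtracting $\mu^2$ therefore gives
\begin{equation}\label{eq:split}
\Var[\ell]=2\mu^2+\frac{3\Var[v]}{N^2}+\frac{\E[k]}{N^3}.
\end{equation}
Let $u_1,\dots,u_n$ be the coordinates of $\xh$ in an orthonormal basis with $b$ on the first axis. They are independent standard normals, and $c^2=\beta u_1^2$, $q^2=s\norm{u}^2$. Thus $v=(\beta+s)u_1^2+s\sum_{j\ge2}u_j^2$, and
\[
\Var[v]=2(\beta+s)^2+2(n-1)s^2=2\left(\beta^2+2\beta s+ns^2\right).
\]
Also $\E[u_j^2\norm{u}^2]=3+(n-1)=n+2$ for each $j$, so
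\begin{equation}\label{eq:cq}
\E[c^4]=3\beta^2,\qquad \E[c^2q^2]=(n+2)\beta s,\qquad \E[q^4]=n(n+2)s^2 .
\end{equation}
Inserting these values in \eqref{eq:split} proves \eqref{eq:V}.

Finally, put $s=\beta+\sigma^2$. The three terms of \eqref{eq:V} have the following coefficients:
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|ccc}
 &\sigma^4&\sigma^2\beta&\beta^2\\ \hline
\text{first}&2+\dfrac{4n}{N}+\dfrac{2n^2}{N^2}&\dfrac{4+4n}{N}+\dfrac{4n+4n^2}{N^2}&\dfrac{2+4n+2n^2}{N^2}\\
\text{second}&\dfrac{6n}{N^2}&\dfrac{12+12n}{N^2}&\dfrac{18+6n}{N^2}\\
\text{third}&\dfrac{12n+6n^2}{N^3}&\dfrac{72+60n+12n^2}{N^3}&\dfrac{90+48n+6n^2}{N^3}
\end{array}
\]
The column sums are the three brackets in the definition of $V$.
\end{proof}

\section{Results for Arbitrary Step Sizes}
\label{sec:eta}

\begin{theorem}[Variance for Any Step Size]\label{thm:eta}
Let $m=1$ and $\theta\triangleq1-\eta$. Let $\mu_\eta$ be the mean in Theorem~\ref{thm:mean}, and let $\mu,V$ be as in Theorem~\ref{thm:main}. Then
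\[
\Var[\ell]=2\mu_\eta^2+\eta^4\left(V-2\mu^2\right)
+\frac{12\theta^2\eta^2\beta(\beta+s)}{N}
-\frac{24\theta\eta^3\beta\left(\beta+(n+2)s\right)}{N^2}.
\]
\end{theorem}

\noindent\emph{Note:} A longer expression for $\E[\ell^2]$ at a general step size occurs inside the proof in~\cite{duraisamy}. Chebyshev's inequality turns either formula into a bound on $\ell$.

\begin{proof}
By \eqref{eq:sum}, $e=\theta c+U$ with $U\triangleq\sigma\zh-\frac\eta N\sum_i\xi_i$. Since $\E[(g^2-1)^3]=8$, equation \eqref{eq:chi} gives $\E[\xi_i^3\mid\xh]=2c^3+6cq^2$. Given $\xh$, the variable $U$ is therefore centered, with variance $\sigma^2+\eta^2v/N$, third moment $-\eta^3(2c^3+6cq^2)/N^2$ and fourth cumulant $\eta^4k/N^3$. Write $M$ for the right side of \eqref{eq:second}. Expanding $(\theta c+U)^4$ yields
\[
\E[\ell^2\mid\xh]=3M^2-2\theta^4c^4-\frac{8\theta\eta^3(c^4+3c^2q^2)}{N^2}+\frac{\eta^4k}{N^3}.
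\]
In the coordinates $u_j$ we see that $\Var[c^2]=2\beta^2$ and $\operatorname{Cov}(c^2,v)=2\beta(\beta+s)$. Hence
\[
\E[M^2]=\mu_\eta^2+2\theta^4\beta^2+\frac{4\theta^2\eta^2\beta(\beta+s)}{N}+\frac{\eta^4\Var[v]}{N^2}.
\]
Now average over $\xh$ using \eqref{eq:cq}, and subtract $\mu_\eta^2$. The two terms $\pm6\theta^4\beta^2$ cancel, and by \eqref{eq:split} the terms containing $\Var[v]$ and $\E[k]$ sum to $\eta^4(V-2\mu^2)$.
\end{proof}

\section{Connections to Existing Work \& Conclusions}
\label{sec:conclusions}

This work recovered the bound of~\cite{duraisamy}, with its exact constants, from scalar Gaussian moments. The theorem and the use of Chebyshev's inequality are due to that paper, and the contribution here is the derivation of the variance. The companion results of~\cite{duraisamy} on least squares are independent of this bound and were not revisited.

Two choices account for the shorter argument. Fixing $\xh$ keeps the examples in an independent scalar sum, so additivity of cumulants replaces the enumeration of index patterns. Keeping the residual $r_i$ whole lets the prompt noise enter only through $s=\beta+\sigma^2$, so systematic, noise and interaction terms need no separate treatment. Equation \eqref{eq:split} also explains the form of $V$. Its first term is the variance $\ell$ would have if $e$ were a centered Gaussian. The second comes from the variation of the error's scale with the test input, and the third from the non-Gaussian shape of the summands.

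The closest method we know of is that of Bodnar et al.~\cite[Corollary 2]{bodnar}. They condition on the Gaussian vector and apply the theory of partitioned Wishart matrices to represent bilinear forms of the kind $b^T(\sum_ix_ix_i^T)\xh$. Their aims are a characteristic function and a limit theorem. Identity \eqref{eq:chi} is a centered form of~\cite[Equation (2.15)]{gaunt}. In the in-context learning literature, Zhang et al.~\cite{zhang} and Lu et al.~\cite{lu} compute expected prediction errors of linear attention, which are counterparts of Theorem~\ref{thm:mean}.

\section{Appendix}

\subsection{Identities}

\begin{enumerate}
\item A standard normal $g$ has moments $1,3,15,105$ of orders $2,4,6,8$. Thus $\kappa(g)=0$, and the second, third and fourth moments of $g^2-1$ are
\[
3-2+1=2,\qquad 15-9+3-1=8,\qquad 105-60+18-4+1=60 .
\]
In particular, $\kappa(g^2-1)=60-3\cdot2^2=48$.

\item If $U,U'$ are independent and centered, with finite fourth moments, then their second and third moments add, and
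\[
\E[(U+U')^4]=\E[U^4]+6\E[U^2]\E[U'^2]+\E[U'^4].
\]
Subtracting $3(\E[U^2]+\E[U'^2])^2$ gives $\kappa(U+U')=\kappa(U)+\kappa(U')$. Also $\kappa(aU)=a^4\kappa(U)$ for any constant $a$.
\end{enumerate}

\end{document}
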